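# Monotone Strategies for the Delayed Response Bandit: A Weaker Discount Condition and Its Sharpness

Claude

*Autonomous unpublished manuscript*

## Summary

In Eick's two-armed bandit one treatment has known mean lifetime. The other gives geometric lifetimes with unknown parameter $\theta$, observed in real time. Eick proved that the advantage of the unknown arm is monotone in the state if each discount factor dominates the sum of its successors, and conjectured the same for all nonincreasing discount sequences. His condition is the case $c=1$ of
$$\alpha_j-\alpha_{j+1}\ge c\,(\alpha_{j+2}+\alpha_{j+3}+\cdots),$$
and his conjecture is the case $c=0$. I show that $c$ may be taken to be the maximum of $\theta(1-\theta)$ over an interval carrying the prior. This constant is at most $1/4$, and for long lifetimes it is asymptotically best possible. The conjecture is false for both uniform and geometric discounting.

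## 1. Introduction

### 1.1. The Delayed Response Model

The model is that of Eick (1985, 1988a). At each time $0,1,\ldots$ one patient receives treatment x or y. Lifetimes on y have known mean $\kappa$. Given $\theta$, each living patient on x independently survives the next period with probability $\theta$ (a success) or dies with probability $\lambda=1-\theta$ (a failure). The mean lifetime on x is thus $m(\theta)=\theta/\lambda$. A strategy may use only the periods already completed.

The lifetime of the patient treated at time $j-1$ has weight $\alpha_j\ge0$, and the expected weighted sum is to be maximized. The discount sequence $A=(\alpha_1,\alpha_2,\ldots)$ is summable. Put $\gamma_j=\sum_{i\ge j}\alpha_i$ and $A^{(n)}=(\alpha_{n+1},\alpha_{n+2},\ldots)$. The horizon is finite if only finitely many $\alpha_j$ are positive.

Fix a nonempty interval $J$ which is closed relative to $(0,1)$, possibly $(0,1)$ itself, and let
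$$c=\max_{\theta\in J}\theta(1-\theta)\le 1/4 .$$
A *prior* is a probability measure $\mu$ on $J$ with $\int m\,d\mu<\infty$. For $h\ge0$, write $h\mu$ for the measure $h\,d\mu$ and $[h]\mu$ for its normalization. The posterior after $s$ successes and $f$ failures is $(s,f)\mu=[\theta^s\lambda^f]\mu$. Here $s$ and $f$ may be any real numbers for which this is a prior.

The *bank size* $p$ is the number of living patients on x. In state $(\mu,p;\kappa;A)$, let $V^{(x)}$ and $V^{(y)}$ be the best expected totals among strategies beginning with x and with y. The sign of $\Delta=V^{(x)}-V^{(y)}$ identifies the optimal arm.

Eick (1985, Theorem 3.1) assumes
$$\alpha_j\ge\gamma_{j+1}\quad\text{for all } j. \tag{1.1}$$
He shows that $\Delta((s,f)\mu,p;\kappa;A)$ is then nondecreasing in $s$, nonincreasing in $f$ and $\kappa$, and satisfies (3.2) below. For geometric discounting, $A=(1,\alpha,\alpha^2,\ldots)$, condition (1.1) means $\alpha\le1/2$.

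With immediate responses, a break-even value of $\kappa$ exists for every nonincreasing $A$ (Berry and Fristedt, 1985, Chapter 5). Censored lifetimes are studied further by Eick (1988b), Wang (2000, 2002), and Wang and Bickis (2003). Caro and Yoo (2010) obtain break-even values in a different model, with independent delays that do not cross. To my knowledge, (1.1) has not been weakened for the present model with a general bank size, and Eick's conjecture has remained open.

### 1.2. Summary of Results

Theorem 3.1 is the main result. It gives all of Eick's conclusions when $\alpha_j-\alpha_{j+1}\ge c\gamma_{j+2}$. For geometric discounting this covers $\alpha\le2/3$ for every prior, and $\alpha\le1/(1+\sqrt c)$ in general. For example, it covers $\alpha\le0.909$ when $\theta\ge0.99$.

Section 3.2 shows how far such a theorem can go. Theorems 3.6 and 3.7 disprove the conjecture for the uniform sequence of horizon 5 and for every geometric sequence with $\alpha\ge0.93$. For $J=[1-\varepsilon,1)$ and small $\varepsilon$, Theorem 3.7 also shows that the order $\sqrt\varepsilon$ required of $1-\alpha$ is correct. Theorem 3.8 shows that $c$ cannot be replaced by $\beta c$ for any fixed $\beta<1$.

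Section 2 contains the tools. The two-stage recursion is a form of Theorem 2.4 of Eick (1985), which follows Berry (1972). The function $D$ is a version, conditional on $\theta$, of the marginal work of Niño-Mora (2001). Likelihood ratio comparisons of bandits appear in Yu (2011). The main new step is Lemma 3.3, which controls the effect of interchanging two treatments.

## 2. The Δ-Function

### 2.1. Usage Functions

Observations on y say nothing about $\theta$. So it suffices to consider strategies $\tau$ which are deterministic functions of the survival records on x. The *usage* of $\tau$ is
$$u_\tau(\theta)=\sum_{j\ge1}\alpha_j\,P_\theta\{\tau\text{ selects x at time }j-1\}\in[0,\gamma_1].$$
Its expected total is $\kappa\gamma_1+\int(m-\kappa)u_\tau\,d\mu$. For a prior $\mu$ and a positive multiple $\nu$ of a prior, put
$$r(\mu)=\int(m-\kappa)\,d\mu,\qquad v(\nu,p)=\sup_\tau\int(m-\kappa)u_\tau\,d\nu .$$

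For the rest of Section 2 the horizon is finite. Let $a(\mu,p)$ be $1$ if $\Delta\ge0$ and $0$ otherwise. Selecting x exactly when $a=1$, at every stage, is optimal. Let $u(\theta;\mu,p)$ be the usage of this strategy. Let $u^x$ and $u^y$ be the usages when its first selection is forced to be x or y, and put $D=u^x-u^y$. Then
$$\Delta(\mu,p)=\int(m(\theta)-\kappa)D(\theta;\mu,p)\,d\mu(\theta). \tag{2.1}$$
A subscript $1$ or $2$ on these functions, or on $G$ and $H$ below, means that $A$ is replaced by $A^{(1)}$ or $A^{(2)}$.

I use the following *envelope formula*. A maximum of affine functions of one variable with bounded slopes is convex, and the slope of any maximizer is a subgradient. Hence an increment of the maximum is the integral of that slope.

### 2.2. Monotone Functions

Call $[h]\zeta$ an *upward tilt* of $\zeta$ if $h\ge0$ is nondecreasing on $J$, and a *downward tilt* if $h$ is nonincreasing. Write $\mu'\preceq\mu$ if $\mu$ is an upward tilt of $\mu'$ or $\mu'$ is a downward tilt of $\mu$. This is a form of the likelihood ratio order. It implies that $\mu'$ is stochastically smaller than $\mu$, and that $[g]\mu'\preceq[g]\mu$ whenever both are defined.

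It will be necessary to follow the strategy that is optimal for one prior $\zeta$ and evaluate it under another prior $\nu$. A triple $z=(\zeta,\nu,p)$ is *upward* or *downward* if $\nu$ is such a tilt of $\zeta$. It is *diagonal* if $\nu=\zeta$. Write $z'\preceq z$ in either of these cases:

(i) $p'=p$, $\zeta'\preceq\zeta$ and $\nu'\preceq\nu$;

(ii) $p'=p-1$, $\zeta'=[\lambda]\zeta$ and $\nu'=[\lambda]\nu$.

A function $g$ on one of the three classes of triples is *monotone* if $g(z')\le g(z)$ whenever $z'\preceq z$ within that class. Functions of $(\mu,p)$ are regarded as functions on diagonal triples. The function $r(\nu)$ is monotone, and replacing $p$ by $p+1$ preserves monotonicity.

Observing $p$ patients for one period corresponds to the operator
$$Tg(\zeta,\nu,p)=\sum_{k=0}^p\binom pk\Big(\int\theta^k\lambda^{p-k}d\nu\Big)\,g\big((k,p-k)\zeta,(k,p-k)\nu,k\big).$$
Let $T_\theta$ be the same operator with probabilities $\binom pk\theta^k\lambda^{p-k}$. Posterior means form a martingale, so $Tr=r$.

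**Lemma 2.1.** If $g$ is monotone on one of the three classes, so is $Tg$.

*Proof.* Each class is closed under updating. Let $g_k=g((k,p-k)\zeta,(k,p-k)\nu,k)$. Removing a failure by (ii) and then adding a success by (i) gives $g_k\le g_{k+1}$. If $z'\preceq z$, the corresponding numbers satisfy $g'_k\le g_k$, with equality in case (ii). In both cases the mixed binomial number of survivors is stochastically smaller at $z'$ than at $z$. □

**Lemma 2.2.** Let $w\ge0$ be bounded. The inequality $\int(m-\kappa)w\,d\zeta\ge0$ is preserved by upward tilts of $\zeta$. The opposite inequality is preserved by downward tilts.

*Proof.* Suppose $m(\theta^*)=\kappa$ for some $\theta^*\in J$. Then $(h-h(\theta^*))(m-\kappa)w$ is nonnegative for nondecreasing $h$ and nonpositive for nonincreasing $h$. Integrate against $\zeta$. If there is no such $\theta^*$, then $m-\kappa$ has one sign on $J$, and the claim follows from absolute continuity. □

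### 2.3. Recursive Formulas for Δ and D

**Theorem 2.3.** Define
$$K(\mu,p)=v_2(\theta^2\mu,p+1)+v_2(\theta\lambda\mu,p)-v_2(\theta\mu,p+1),$$
$$k(\theta;\mu,p)=\theta^2u_2(\theta;[\theta^2]\mu,p+1)+\theta\lambda\,u_2(\theta;[\theta\lambda]\mu,p)-\theta\,u_2(\theta;[\theta]\mu,p+1).$$
Then, with $\Delta^\pm=\max(\pm\Delta,0)$,
$$\Delta(\mu,p)=(\alpha_1-\alpha_2)r(\mu)+T\Delta_1^+(\mu,p+1)-T\Delta_1^-(\mu,p)+T^2K(\mu,p), \tag{2.2}$$
$$D(\theta;\mu,p)=\alpha_1-\alpha_2+T_\theta(a_1D_1)(\mu,p+1)+T_\theta((1-a_1)D_1)(\mu,p)+T_\theta^2k(\mu,p). \tag{2.3}$$

*Proof.* After an initial x, write the value at time 1 as $V_1^{(y)}+\Delta_1^+$ and the usage as $u_1^y+a_1D_1$. After an initial y, write them as $V_1^{(x)}+\Delta_1^-$ and $u_1^x-(1-a_1)D_1$. It remains to compare the openings xy and yx, each followed by optimal play. The first two stages give the terms in $\alpha_1-\alpha_2$.

Under both openings the original $p$ patients are observed for two periods, which gives $T^2$ or $T_\theta^2$. Under both, the new patient on x fails in its first period with probability $\lambda$, and these contributions cancel. Otherwise its record at time 2 under xy is two successes, with probability $\theta^2$, or a success and a failure, with probability $\theta\lambda$. Under yx its record is one success, with probability $\theta$. This gives $K$ and $k$. □

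## 3. Characterization Theorems

### 3.1. Monotonicity Results

**Theorem 3.1.** Suppose that
$$\alpha_j-\alpha_{j+1}\ge c\,\gamma_{j+2},\qquad j=1,2,\ldots, \tag{3.1}$$
and let $\eta=\alpha_1-\alpha_2-c\gamma_3$. Then $\Delta-\eta r$ is monotone in $(\mu,p)$, in the sense of Section 2.2, and nonincreasing in $\kappa$.

In particular, for every prior $\mu$ on $J$ and every $p$, the function $\Delta((s,f)\mu,p;\kappa;A)$ is nondecreasing in $s$ and nonincreasing in $f$ and $\kappa$, and
$$\Delta((s,f)\mu,p+1;\kappa;A)\ge\Delta((s,f+1)\mu,p;\kappa;A). \tag{3.2}$$
If $\eta>0$ and $\mu$ is not a point mass, these four conclusions are strict.

For finite horizons the proof is an induction, carried out in Lemmas 3.2–3.4. Fix $\kappa$ and define
$$G(\zeta,\nu,p)=\int(m(\theta)-\kappa)\,u(\theta;\zeta,p)\,d\nu(\theta),\qquad H(\zeta,\nu,p)=\gamma_1r(\nu)-G(\zeta,\nu,p).$$
The induction involves two properties of a finite horizon sequence satisfying (3.1).

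**(I)** In every state $D\ge\eta$ on $J$, and $\Delta-\eta r$ is monotone.

**(II)** If $\mu'\preceq\mu$, then $u(\theta;\mu',p)\le u(\theta;\mu,p)$ on $J$. Moreover, $G$ is monotone on upward triples and $H$ is monotone on downward triples.

**Lemma 3.2.** If $A$ has property (I) and $A^{(1)}$ has property (II), then $A$ has property (II).

*Proof.* Identify x with $1$ and y with $0$. By (I), $D\ge0$ and $a$ is monotone. For $i=0,1$,
$$u^i(\theta;\mu,p)=i\alpha_1+T_\theta u_1(\mu,p+i),$$
which is nondecreasing in $\mu$. Let $a'\le a$ be the selections at $\mu'\preceq\mu$. Then $u^{a'}(\mu')\le u^{a'}(\mu)\le u^a(\mu)$. This proves the first assertion.

Forcing the first selection to be $i$ turns $G$ and $H$ into
$$G^i=i\alpha_1r(\nu)+TG_1(\zeta,\nu,p+i),\qquad H^i=(1-i)\alpha_1r(\nu)+TH_1(\zeta,\nu,p+i).$$
These are monotone on their respective classes by Lemma 2.1, and
$$G^1-G^0=H^0-H^1=\int(m-\kappa)D(\cdot\,;\zeta,p)\,d\nu .$$

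Let $z'\preceq z$. If the same arm is selected at both triples, the desired inequalities follow at once. Otherwise $\Delta(\zeta',p')<0\le\Delta(\zeta,p)$. For upward triples, (2.1) and Lemma 2.2 at $z$ give
$$G(z')=G^0(z')\le G^0(z)\le G^1(z)=G(z).$$
For downward triples, (2.1) and Lemma 2.2 at $z'$ give
$$H(z')=H^0(z')\le H^1(z')\le H^1(z)=H(z).\qquad\square$$

The next lemma shows that a small multiple of $r$ compensates for any lack of monotonicity in $K$.

**Lemma 3.3.** If $A^{(2)}$ has property (II), then $\Phi=K+c\gamma_3r$ is monotone.

*Proof.* **Weights.** Let $\theta_0$ be the point of $J$ nearest to $1/2$, so that $c=\theta_0(1-\theta_0)$. If $J$ has points below $\theta_0$ then $\theta_0\le1/2$. If it has points above $\theta_0$ then $\theta_0\ge1/2$. On $J$, let $\psi=\theta\lambda$ for $\theta\le\theta_0$ and $\psi=c$ for $\theta\ge\theta_0$. Put
$$\chi=\theta-\psi,\qquad e_1=\psi-\theta\lambda,\qquad e_2=\theta\lambda,\qquad e_3=\psi,\qquad e_4=c-\psi .$$
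These functions are nonnegative, $\chi$ and $\psi$ are positive, and $e_1$ and $e_3$ are nondecreasing. Also $\chi+e_1=\theta^2$ and $\chi+e_3=\theta$. Four ratios will be needed.

| ratio | $\theta\le\theta_0$ | $\theta\ge\theta_0$ | behavior on $J$ |
|---|---|---|---|
| $e_1/\chi$ | $0$ | $\theta^2/(\theta-c)-1$ | nondecreasing |
| $\chi/\theta$ | $\theta$ | $1-c/\theta$ | nondecreasing |
| $e_3/\chi$ | $\lambda/\theta$ | $c/(\theta-c)$ | nonincreasing |
| $e_4/(\lambda e_3)$ | $\dfrac1\theta\cdot\dfrac{\theta_0-\theta}{1-\theta}\cdot\dfrac{1-\theta_0-\theta}{1-\theta}$ | $0$ | nonincreasing |

For the first row, $\theta^2/(\theta-c)$ increases on $\theta\ge2c$, and $2c\le1/2$. In the last row, each factor is nonnegative and nonincreasing for $\theta<\theta_0\le1/2$.

**Decomposition.** Let $\bar e_i=\int e_i\,d\mu$. Whenever $\bar e_i>0$, define $Z_i(\mu,p)$ by
$$Z_1=\int_0^1G_2([\chi+te_1]\mu,[e_1]\mu,p+1)\,dt,\qquad Z_2=G_2([e_2]\mu,[e_2]\mu,p),$$
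$$Z_3=\int_0^1H_2([\chi+te_3]\mu,[e_3]\mu,p+1)\,dt,\qquad Z_4=\gamma_3\,r([e_4]\mu).$$
By the table, the triples in $Z_1$ are upward and those in $Z_3$ are downward. Reweighting preserves relations (i) and (ii). So each $Z_i$ is monotone where it is defined.

The envelope formula, applied to $t\mapsto v_2((\chi+te_i)\mu,p+1)$ for $i=1,3$, gives
$$v_2(\theta^2\mu,p+1)-v_2(\chi\mu,p+1)=\bar e_1Z_1,$$
$$v_2(\theta\mu,p+1)-v_2(\chi\mu,p+1)=\bar e_3\{\gamma_3r([e_3]\mu)-Z_3\}.$$
Since $e_3+e_4=c$, it follows that
$$\Phi=\bar e_1Z_1+\bar e_2Z_2+\bar e_3Z_3+\bar e_4Z_4. \tag{3.3}$$
Here and below, terms with zero coefficient are omitted.

**Two comparisons.** I claim that
$$Z_1\ge Z_2\quad\text{and}\quad Z_2+Z_3\ge Z_4. \tag{3.4}$$
By the table, $(\chi+te_1)/\theta$ and $e_1/\theta$ are nondecreasing. Relations (i) and (ii) therefore give
$$Z_1\ge G_2([\theta]\mu,[\theta]\mu,p+1)\ge Z_2 .$$
Next put $\tilde\mu=[e_4]\mu$. The ratios of $e_4$ to $\lambda e_3$, to $\lambda(\chi+te_3)$ and to $e_2=\lambda(\chi+e_3)$ are all nonincreasing. Hence $Z_2\ge G_2(\tilde\mu,\tilde\mu,p)$ and
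$$Z_3\ge\int_0^1H_2([\lambda(\chi+te_3)]\mu,[\lambda e_3]\mu,p)\,dt\ge H_2(\tilde\mu,\tilde\mu,p).$$
These two lower bounds add up to $Z_4$, which proves (3.4).

**Conclusion.** Let $(\mu',p')\preceq(\mu,p)$, and use primes for quantities at the smaller state. Then $\bar e_1'\le\bar e_1$ and $\bar e_3'\le\bar e_3$. Using $e_2=e_3-e_1$ and $e_4=c-e_3$ in (3.3),
$$\begin{aligned}\Phi-\Phi'={}&\sum_{i=1}^3\bar e_i'(Z_i-Z_i')+\bar e_4(Z_4-Z_4')\\&+(\bar e_1-\bar e_1')(Z_1-Z_2)+(\bar e_3-\bar e_3')(Z_2+Z_3-Z_4').\end{aligned}$$
Every $Z$ with a nonzero coefficient is defined. Every term is nonnegative by monotonicity and (3.4); for the last, use $Z_2+Z_3\ge Z_2'+Z_3'\ge Z_4'$. □

**Lemma 3.4.** If $A$ has finite horizon and satisfies (3.1), then $\Delta-\eta r$ is monotone in $(\mu,p)$ and nonincreasing in $\kappa$.

*Proof.* Properties (I) and (II) are trivial for the zero sequence. Suppose they hold for $A^{(1)}$ and $A^{(2)}$, which also satisfy (3.1).

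Since $[\theta]\mu\preceq[\theta^2]\mu$, property (II) gives
$$k\ge(\theta^2-\theta)\,u_2(\theta;[\theta]\mu,p+1)\ge-c\gamma_3\quad\text{on }J.$$
As $D_1\ge0$, equation (2.3) shows that $D\ge\eta$. Because $Tr=r$, equation (2.2) can be written
$$\Delta-\eta r=T\Delta_1^+(\mu,p+1)-T\Delta_1^-(\mu,p)+T^2\Phi(\mu,p).$$
The functions $\Delta_1^+$ and $-\Delta_1^-$ are monotone, and so is $\Phi$ by Lemma 3.3. Lemma 2.1 now gives (I) for $A$, and Lemma 3.2 gives (II). This completes the induction.

Finally, for $\kappa<\kappa'$ the envelope formula gives
$$\Delta(\kappa)-\Delta(\kappa')=\int_\kappa^{\kappa'}\!\!\int D(\theta;\mu,p;t)\,d\mu(\theta)\,dt\ge\eta(\kappa'-\kappa),$$
where $t$ is the mean of arm y. □

*Proof of Theorem 3.1.* The truncation $(\alpha_1,\ldots,\alpha_n,0,0,\ldots)$ satisfies (3.1). Truncating changes $\Delta$ by at most $2\gamma_{n+1}\int|m-\kappa|\,d\mu$, and the corresponding values of $\eta$ converge. So Lemma 3.4 extends to infinite horizons.

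Increasing $s$ is an upward tilt, increasing $f$ is a downward tilt, and (3.2) is relation (ii). When $\mu$ is not a point mass, $r$ satisfies all four conclusions strictly. If $\eta>0$, then so does $\Delta=(\Delta-\eta r)+\eta r$. □

**Corollary 3.5.** Let $A$ be geometric with $\alpha\le1/(1+\sqrt c)$; this includes all $\alpha\le2/3$. Then the conclusions of Theorem 3.1 hold. If y is optimal initially and the whole bank fails in the next period, it is optimal to use y forever.

*Proof.* Condition (3.1) reads $(1-\alpha)^2\ge c\alpha^2$. Repeated use of (3.2) gives $\Delta((0,p)\mu,0)\le\Delta(\mu,p)\le0$. With an empty bank, selecting y only rescales $A$. □

The last assertion and its proof extend Corollary 3.5 of Eick (1985).

### 3.2. Counterexamples and Sharpness

Say that $(\mu,p;A)$ has a *reversal* if, for some $\kappa_1<\kappa_2$, only y is optimal at $\kappa_1$ and only x is optimal at $\kappa_2$. In that case no break-even value exists.

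**Theorem 3.6.** Let $A=(1,1,1,1,1,0,\ldots)$ and $p=1$. There are a two-point prior and a $\kappa$ such that $\Delta=0$ at $s=f=0$, and such that a small increase in $s$, or a small decrease in $f$ or $\kappa$, makes $\Delta<0$. The opposite changes make $\Delta>0$.

**Theorem 3.7.** Let $A$ be geometric with $\alpha<1$.

(a) If $\alpha\ge0.93$, some three-point prior has a reversal with $p=1$.

(b) If $\varepsilon$ is sufficiently small and $1-\alpha\le\sqrt\varepsilon/10$, some three-point prior on $[1-\varepsilon,1)$ has a reversal for some $p$.

By Corollary 3.5, priors on $[1-\varepsilon,1)$ have no reversal when $1-\alpha\ge\sqrt\varepsilon$.

**Theorem 3.8.** Let $0\le\beta<1$. For all sufficiently small $\varepsilon$ there are a sequence with $\alpha_j-\alpha_{j+1}\ge\beta\varepsilon\gamma_{j+2}$ for all $j$, and a prior $\mu$ on $[1-\varepsilon,1)$, such that $\Delta(\mu,0;\kappa;A)$ fails to be nonincreasing in $\kappa$.

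On this interval $c=\varepsilon(1-\varepsilon)$. So the best constant in (3.1) is $(1+o(1))c$ as $\varepsilon\to0$.

The three proofs begin with a limiting problem in which a single failure is conclusive. For a finitely supported signed measure $\rho$ on $[0,1]$, put
$$\hat\Delta(\rho)=\max_{\tau\text{ begins with x}}\int u_\tau\,d\rho-\max_{\tau\text{ begins with y}}\int u_\tau\,d\rho .$$
This function is positively homogeneous, and $\Delta=\hat\Delta((m-\kappa)\mu)$ for finitely supported $\mu$. The strategies form a compact product space. Since $A$ is summable, $u_\tau(\theta)$ is jointly continuous in $(\tau,\theta)$. So the maxima exist and depend continuously on the positions and weights of the atoms.

Let $\rho_0=g\delta_1-\delta_b$, where $g>0$ and $0<b<1$. A *word* $w_0w_1\cdots$ in the letters x and y, of length equal to the horizon, stands for the strategy which follows it until the first failure on x and uses y afterward. Its usage is
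$$u_w(\theta)=\sum_{t:\,w_t=\mathrm x}\alpha_{t+1}\theta^{N_t},\qquad N_t=pt+\sum_{i<t:\,w_i=\mathrm x}(t-i).$$
Its *score* is $gu_w(1)-u_w(b)$.

Any strategy $\tau$ follows some word $w$ as long as nobody fails. Then $u_\tau(1)=u_w(1)$, and $u_\tau(b)>u_w(b)$ unless $u_\tau\equiv u_w$. So every maximizer for $\rho_0$ has the usage of a best word with the given first letter.

Call $(b,g)$ *simple* if the best word beginning with x and the best word beginning with y are both unique. In that case let $B$ be the usage of the former minus the usage of the latter.

*Proof of Theorem 3.6.* Let $b_0=0.821208\ldots$ solve $b^3+b^6+b^{10}=1$. Take $b=b_0$ and $g=0.458>b_0^4$. If $w_t=\mathrm y$ and $N_t\ge4$, changing $w_t$ to x adds a positive term to the score and does not lower any later term. Only seven words admit no such change.

| word | $u_w(\theta)$ | score |
|---|---|---|
| xxxxx | $1+\theta^2+\theta^5+\theta^9+\theta^{14}$ | $0.0088$ |
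| xyxxx | $1+\theta^4+\theta^7+\theta^{11}$ | $0.0108$ |
| yxxxx | $\theta+\theta^3+\theta^6+\theta^{10}$ | $0.0108$ |
| yxyxx | $\theta+\theta^5+\theta^8$ | $-0.0275$ |
| yyxxx | $\theta^2+\theta^4+\theta^7$ | $-0.0070$ |
| yyyxx | $\theta^3+\theta^5$ | $-0.0113$ |
| yyyyx | $\theta^4$ | $0.0032$ |

Thus $(b_0,0.458)$ is simple, with
$$B(\theta)=(1-\theta)(1-\theta^3-\theta^6-\theta^{10}).$$
There are only finitely many usage functions. Hence $\hat\Delta(g\delta_d-\delta_b)=gB(d)-B(b)$ for all $(b,d,g)$ near $(b_0,1,0.458)$.

The zero of $B$ at $b_0$ has multiplicity one, and $B(1)=0$. So for $d<1$ near $1$ there is $b$ near $b_0$ with $B(b)=0.458\,B(d)$. For these $b$ and $d$, and for $g$ near $0.458$,
$$\hat\Delta(g\delta_d-\delta_b)=(g-0.458)B(d),\qquad B(d)<0 .$$
Let $\mu=(\delta_b+\delta_d)/2$. For $m(b)<\kappa<m(d)$, the number $\Delta((s,f)\mu,1;\kappa;A)$ is a positive multiple of $\hat\Delta(g\delta_d-\delta_b)$, where
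$$g=\Big(\frac db\Big)^s\Big(\frac{1-d}{1-b}\Big)^f\,\frac{m(d)-\kappa}{\kappa-m(b)} .$$
This is strictly increasing in $s$ and strictly decreasing in $f$ and $\kappa$. Choose $\kappa$ so that $g=0.458$ at $s=f=0$. □

The remaining two proofs use a third atom.

**Lemma 3.9.** Suppose $(b,g)$ is simple and $B(\theta^*)<0$ for some $\theta^*\in(b,1)$. Then for some three-point prior on $[b,1)$, $\Delta$ fails to be nonincreasing in $\kappa$. If the two best words have equal scores, the prior can be chosen to have a reversal.

*Proof.* Each maximum in $\hat\Delta(\rho_0+t\delta_{\theta^*})$ is taken over a compact family of affine functions of $t$. At $t=0$ all its maximizers have the same slope. So each is differentiable at $0$, and their difference has derivative $B(\theta^*)<0$. By continuity there are $t>0$ and $d\in(\theta^*,1)$ with
$$\hat\Delta(g\delta_d-\delta_b+t\delta_{\theta^*})<\hat\Delta(g\delta_d-\delta_b-t\delta_{\theta^*}). \tag{3.5}$$
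If the scores are equal, the two sides can be taken to have opposite signs.

Put $\kappa^*=m(\theta^*)$ and
$$\nu=\frac{g\,\delta_d}{m(d)-\kappa^*}+\frac{\delta_b}{\kappa^*-m(b)}+M\delta_{\theta^*},\qquad \kappa_1=\kappa^*-\frac tM,\qquad\kappa_2=\kappa^*+\frac tM .$$
As $M\to\infty$, the measures $(m-\kappa_1)\nu$ and $(m-\kappa_2)\nu$ tend to those on the left and right of (3.5). Take $M$ large and normalize $\nu$. □

For geometric discounting, define
$$U_q(\theta)=\sum_{t\ge0}\alpha^t\theta^{qt+t(t+1)/2}=1+\alpha\theta^{q+1}U_{q+1}(\theta),\qquad C_q=(1-\alpha\theta^q)U_q .$$
With bank size $q$, the word $\mathrm x^\infty$ has usage $U_q$, and $\mathrm{yx}^\infty$ has usage $U_q-C_q$. Note that $C_q(1)=1$. Inserting the letters y of a word one at a time gives
$$\operatorname{score}(w)=\operatorname{score}(\mathrm x^\infty)+\sum_{t:\,w_t=\mathrm y}\alpha^t\{b^{N_t}C_{q_t}(b)-g\}, \tag{3.6}$$
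where $q_t$ is the bank size at time $t$ when nobody has failed.

*Proof of Theorem 3.7.* Let $p\ge1$ and $R_q=\theta^{q+1}C_{q+1}/C_q$. The usage of $\mathrm{xyx}^\infty$ minus that of $\mathrm{yx}^\infty$ is
$$B_p(\theta)=C_p(1-\alpha R_p)=1-\alpha\theta^p-\lambda\sum_{t\ge2}\alpha^t\theta^{pt+t(t-1)/2}. \tag{3.7}$$
I first show that if $B_p(\theta^*)<0$ for some $\theta^*\in(0,1)$, then a three-point prior on $(1-p^{-2},1)$ has a reversal.

The recursion for $U_q$ gives $R_q-1=(Q_q-1)/U_q$, where
$$Q_q=\theta^{q+1}U_{q+1}\Big(1-\alpha+\frac{\alpha\theta^q\lambda}{1-\alpha\theta^q}\Big).$$
For $0<\theta<1$ this is strictly decreasing in $q$. We have $R_p(\theta^*)>1$, and $R_p\to0$ as $\theta\to0$. Let $b_1$ be the largest point below $\theta^*$ at which $R_p=1$. There $Q_{p+1}<1$ and $R_{p+1}<1$.

Take $b$ slightly above $b_1$, and evaluate all these functions at $b$. Then $R_p>1$, and $R_q<1$ for every $q>p$. Put $g=C_p(1-\alpha R_p)/(1-\alpha)$. Since $g/C_p\to1$ and $R_p\to1$ as $b\downarrow b_1$, we may assume that
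$$g>C_pR_p\max(R_{p+1},b^p). \tag{3.8}$$

Consider the terms of (3.6). If the first $t$ letters are x, then
$$b^{N_t}C_{q_t}=C_pR_p\cdots R_{p+t-1}.$$
So a first y at time 0 contributes $C_p-g$, and a first y at time 1 contributes $\alpha(C_pR_p-g)$. These are equal and positive. A first y at a later time contributes a negative amount by (3.8).

Once a y has occurred, $N_t$ exceeds by at least $p$ the value it would have at the same bank size along $\mathrm x^\infty$. Hence $b^{N_t}C_{q_t}\le b^pC_pR_p<g$, and every further y contributes a negative amount.

Thus $(b,g)$ is simple, with best words $\mathrm{xyx}^\infty$ and $\mathrm{yx}^\infty$ of equal score. Lemma 3.9 gives a reversal on $[b,1)$.

To locate $b$, put $z=b^p$. Since $b^{p+1}U_{p+1}\le z/(1-\alpha z)$, the inequality $Q_p>1$ implies
$$z(1-b)>(1-\alpha z)(1-z)\ge(1-z)^2 .$$
Therefore
$$1-b>(z^{-1/2}-z^{1/2})^2\ge(\log z)^2\ge p^2(1-b)^2,$$
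and $b>1-p^{-2}$.

It remains to make (3.7) negative. It is decreasing in $\alpha$, so one value of $\alpha$ suffices for each part. For (a), take $p=1$ and $\alpha=\theta^*=0.93$. Then
$$B_1(\theta^*)<0.07\,\{1.93-(0.93^5+0.93^9+0.93^{14}+0.93^{20}+0.93^{27})\}<0,$$
because the five powers sum to more than $1.95$.

For (b), take $p=\lceil\varepsilon^{-1/2}\rceil$, $\alpha=1-1/(9p)$ and $\theta^*=1-(3p)^{-2}$. By dominated convergence of Riemann sums, as $\varepsilon\to0$,
$$3p\,B_p(\theta^*)\longrightarrow\frac23-\int_0^\infty e^{-2t/3-t^2/2}\,dt .$$
Jensen's inequality for the half-normal law bounds the integral below by $\sqrt{\pi/2}\,\exp(-\tfrac23\sqrt{2/\pi})>0.73$. So the limit is negative. Finally $p^{-2}\le\varepsilon$, and $1/(9p)\ge\sqrt\varepsilon/10$ for small $\varepsilon$. □

*Proof of Theorem 3.8.* Take $p=0$, $b=1-\varepsilon$, $h=\varepsilon^{-2/5}$, $\alpha=1-1/h$ and
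$$A=(2+\beta\varepsilon h,\ 2,\ 1,\ \alpha,\ \alpha^2,\ldots).$$
Then $\gamma_3=h$. As $\varepsilon\to0$, we have $\varepsilon h^2\to0$ and $\varepsilon h^3\to\infty$. The required condition on $A$ holds with equality for $j=1$. It holds for $j\ge2$ because $\varepsilon h^2\le1$.

Evaluate $U_q$ and $C_q$ at $b$, and put
$$L_q=b^qU_q-b^{q+1}U_{q+1}=\sum_{t\ge0}\alpha^tb^{q(t+1)+t(t+1)/2}(1-b^{t+1}).$$
Then $C_q=1-\alpha L_q\le1$. Use $1-b^n=n\varepsilon+O(n^2\varepsilon^2)$, $1-b^n\le n\varepsilon$ and $\sum_t\alpha^tt^i=O(h^{i+1})$. These give
$$L_q=(1+o(1))\,\varepsilon h^2\quad\text{uniformly for }q\le2h, \tag{3.9}$$
$$L_0-bL_1=\sum_{t\ge0}\alpha^tb^{t(t+1)/2}(1-b^{t+1})(1-b^{t+2})=(2+o(1))\,\varepsilon^2h^3 .$$
The last quantity exceeds $2\varepsilon$ for small $\varepsilon$. So $g>0$ can be chosen with
$$1-L_0/2<g<b-bL_1/2. \tag{3.10}$$

For small $\varepsilon$ we have $b^{q(q+1)/2}C_q<1-L_0/2<g$ for every $q$. For $q\le2h$ this follows from (3.9). For $q>2h$ it follows from $b^{q(q+1)/2}\le e^{-2\varepsilon h^2}$.

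Every word has $N_t\ge q_t(q_t+1)/2$. So (3.6), applied from time 2, shows that $\mathrm x^\infty$ is the unique best continuation of any two letters. By (3.10),
$$\operatorname{score}(\mathrm{yx}^\infty)-\operatorname{score}(\mathrm{yyx}^\infty)=2(g-1)+L_0>0,$$
$$\operatorname{score}(\mathrm{x}^\infty)-\operatorname{score}(\mathrm{xyx}^\infty)=2(g-b)+bL_1<0 .$$
Thus $(b,g)$ is simple, with best words $\mathrm{xyx}^\infty$ and $\mathrm{yx}^\infty$. For these words,
$$B(b)=\beta\varepsilon h-\varepsilon\sum_{t\ge0}\alpha^tb^{(t+1)(t+2)/2}=(\beta-1+o(1))\,\varepsilon h<0 .$$
Apply Lemma 3.9 with $\theta^*$ slightly larger than $b$. □

## 4. Discussion

Under (3.1), for each bank size, the zero set of $\Delta$ separates the region of $(s,f,\kappa)$-space where x is optimal from the region where y is optimal. The constant has a simple source. Giving x one period earlier can reduce its later use only if that patient survives one period and fails in the next. This event has probability $\theta(1-\theta)$.

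For long lifetimes, $\theta\ge1-\varepsilon$, the best constant in (3.1) is asymptotic to $\varepsilon$. Under geometric discounting, break-even values always exist when the effective horizon $1/(1-\alpha)$ is at most $\varepsilon^{-1/2}$. For small $\varepsilon$ they can fail to exist once it reaches $10\,\varepsilon^{-1/2}$. The critical horizon is therefore of the order of the square root of the smallest possible mean lifetime.

For unrestricted priors I have not determined the exact range of geometric discount factors. Monotonicity holds for $\alpha\le2/3$ and fails for $\alpha\ge0.93$.
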